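# Limit Laws under Unit-Level Dependency Neighbourhoods: Gaussian Scale Mixtures and a Cube-Root Barrier for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study design-based estimators when each unit is independent of all units outside its neighbourhood, with no corresponding requirement on groups of units. We assume symmetric neighbourhoods, weights of order at most $1/n$, uniformly bounded fourth moments, and an estimator variance of order at least $1/n$. For neighbourhoods of size $o(n^{1/3})$, the possible limit laws of the standardised estimator are exactly the centred Gaussian scale mixtures with variance at most one. Our main result is that no moment condition can raise the exponent $1/3$. We construct an experiment with binary outcomes and neighbourhoods of size at most $n^{1/3}\log^2 n$ in which every limit law is skewed. Under a dependency graph of the same degree, the limit would be normal. We also determine the exact worst-case size, for neighbourhoods of size $o(n^{1/3})$, of the test that standardises by the true variance. It is about 8.6% at the nominal 5% level.

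## 1 Introduction

When potential outcomes depend on a random environment, a single experiment is informative about an expected effect only if dependence between units is restricted. Yang (2025) imposes this restriction one unit at a time: each unit is independent of the collection of units outside its neighbourhood. Asymptotic normality of the aggregate Riesz estimator is then stated for a maximum neighbourhood size $D_n=o(n^{1/4})$. We ask which distributional conclusions this condition supports, and for how large a $D_n$.

The condition is (LD1) of Chen and Shao (2004). It is weaker than having a *dependency graph*, which requires independence of any two disjoint sets of units with no edge between them. Under (LD1), a common latent shock may alter the correlations within every classroom or village while leaving each unit's marginal distribution unchanged.

Most normal approximation theory excludes such shocks. Chen and Shao (2004) give a bound under (LD1) alone, but it contains a term measuring the fluctuation of the variance estimator, and that term need not vanish. Yang relies on a bound of Ross (2011, Theorem 3.6), whose proof treats two unlinked pairs of variables as independent. Cai, Shao and Zhang (2026) explicitly impose a condition on pairs. For bounded summands with a dependency graph and a sum whose variance is at least of order $n$, Janson (1988a, Theorem 2) gives normality whenever $D_n\le n^{1/2-\epsilon}$. See Janisch and Lehéricy (2024) for Berry–Esseen bounds under dependency graphs.

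The closest earlier work concerns conditionally centred random fields. Comets and Janžura (1998) prove a central limit theorem with random normalisation for fixed neighbourhoods on a lattice. Deb (2025) obtains Gaussian scale mixtures for bounded statistics, allowing dense interactions, when the discrete derivatives of the conditional means satisfy uniform summability bounds. The idea that conditional centring produces a random scale comes from this literature. Neither result covers general growing neighbourhoods.

We prove two results, under the regularity conditions of Section 2. First, if $D_n=o(n^{1/3})$, every limit law is a Gaussian scale mixture, and every such mixture with variance at most one occurs. In particular, the normality statement of Yang (2025) needs a stronger dependence assumption.

Second, the exponent $1/3$ is optimal even for binary outcomes. Janson's theorem suggests that bounded outcomes should permit any exponent below $1/2$. We instead construct a binary experiment with $D_n\le n^{1/3}\log^2n$ whose limit laws are not even symmetric. To our knowledge, this separation between the two forms of local dependence is new. It is our main contribution.

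Section 2 sets out the assumptions. Section 3 identifies the limit laws, Section 4 gives the lower bound, and Section 5 draws consequences for testing. Section 6 summarises, and Appendix B contains the proofs.

## 2 Random Potential Outcomes and Unit-Level Neighbourhoods

We use the notation of Yang (2025). The assignment $z$ is independent of the environment $\omega$. Unit $i$ has outcome $\tilde y_i(z,\omega)$, Riesz representer $\psi_i$, and effect $\theta_i=\mathbb E[\tilde y_i\psi_i]$. For deterministic weights $\nu_{ni}$, put
$$
\hat\tau_n=\sum_{i=1}^n\nu_{ni}\tilde y_i\psi_i,\qquad \tau_n=\sum_{i=1}^n\nu_{ni}\theta_i,\qquad \zeta_i=\tilde y_i\psi_i-\theta_i,\qquad \sigma_n^2=\mathbb V[\hat\tau_n].
$$
The experiment may change with $n$.

**Assumption 1 (Unit-Level Independence).** There are sets $N_i\ni i$, with $j\in N_i$ if and only if $i\in N_j$, such that $(\tilde y_i,\psi_i)$ is independent of $\{(\tilde y_j,\psi_j):j\notin N_i\}$ for every $i$.

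Write $D_n=\max_i|N_i|$. Yang's Definition 3 takes $N_i$ to be the intersection of all sets with this independence property. That intersection consists of the units that are pairwise dependent on $i$. It is symmetric, but it need not have the property itself, and pairwise independence does not imply a central limit theorem (Janson, 1988b). Assumption 1 holds whenever the intersection does have the property.

**Assumption 2 (Weights, Moments and Variance).** For some constant $\bar\nu$, we have $0\le\nu_{ni}\le\bar\nu/n$. Moreover, $\sup_{n,i}\mathbb E\zeta_i^4<\infty$ and $\inf_n n\sigma_n^2>0$.

Our objects of study are
$$
W_n=\frac{\hat\tau_n-\tau_n}{\sigma_n},\qquad V_n=\frac{\hat\sigma_n^2}{\sigma_n^2},\qquad\text{where}\quad \hat\sigma_n^2=\sum_{i=1}^n\sum_{j\in N_i}\nu_{ni}\nu_{nj}\zeta_i\zeta_j .
$$
As in Yang (2025), $\hat\sigma_n^2$ is computable under a null hypothesis that specifies the $\theta_i$.

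All our examples use one design. Let $\zeta_i(\omega)$ be centred variables, each independent of those outside its neighbourhood. Take independent $z_i\sim\mathrm{Bernoulli}(1/2)$ and
$$
\tilde y_i(z,\omega)=(z_i-\tfrac12)\zeta_i(\omega),\qquad \psi_i=4z_i-2,\qquad \nu_{ni}=1/n. \tag{2.1}
$$
Then $\hat\tau_n=n^{-1}\sum_i\zeta_i$ is the Horvitz–Thompson estimator, $\tau_n=0$, and Assumption 1 holds. There is no interference.

## 3 Limit Laws below the Cube Root

**Theorem 1 (Gaussian Scale Mixtures).** Suppose that Assumptions 1 and 2 hold and $D_n=o(n^{1/3})$. Then $(W_n,V_n)$ is tight, and every subsequential limit has the law of $(\sqrt U Z,U)$, where $U\ge0$, $\mathbb EU\le1$, and $Z\sim\mathcal N(0,1)$ is independent of $U$.

A direct estimate of the third-order terms in Stein's method requires $D_n=o(n^{1/4})$. Our proof keeps these terms. If they survived in the limit, the limit law would solve a differential equation that has no probability solution.

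**Proposition 1 (Every Mixture Occurs).** Let $U\ge0$ satisfy $\mathbb EU\le1$, and let $\bar D_n\to\infty$. There are experiments (2.1) with uncorrelated standard normal $\zeta_i$, satisfying Assumptions 1 and 2, such that $D_n\le\bar D_n$ for large $n$ and $W_n\xrightarrow{d}\sqrt UZ$. If $\mathbb EU=1$ and $U\le B$ for an integer $B\ge2$, then blocks of fixed size $B$ suffice.

For nonconstant $U$, the last case is a counterexample to Theorem 4 of Yang (2025) as stated. Yang's proof applies when the neighbourhoods form a dependency graph, as they do in that paper's simulations.

## 4 A Lower Bound for Binary Outcomes

With only four moments, the growth condition of Theorem 1 is sharp for a familiar reason (compare Janson, 2021, Example 5.2). Take independent blocks of size $n^{1/3}$. Within a block, let all $\zeta_i$ equal $n^{1/6}$ times one centred $\mathrm{Bernoulli}(n^{-2/3})$ variable. The limit is then centred Poisson.

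This example violates every uniform moment bound of order above four. The next theorem shows that imposing such a bound does not improve the exponent.

**Theorem 2 (Cube-Root Barrier).** There is a constant $\gamma>0$ and, for all large $n$, an experiment (2.1) satisfying Assumptions 1 and 2 such that:

1. every $\zeta_i$ is uniform on $\{-1,1\}$, so all outcomes lie in $\{-1/2,1/2\}$;
2. $D_n\le n^{1/3}\log^2n$ and $n\sigma_n^2\asymp\log n$;
3. $\mathbb EW_n^3\to\gamma$ and $\sup_n\mathbb EW_n^4<\infty$.

Hence every subsequential limit of $W_n$ has third moment $\gamma$, and none is a Gaussian scale mixture. The sets $N_i$ can be taken to coincide with those of Yang's Definition 3.

By Janson's theorem, these variables admit no dependency graph of degree at most $n^{1/2-\epsilon}$, for any fixed $\epsilon>0$ and large $n$. We derive the theorem from a statement about graphs of degree three.

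**Proposition 2 (A Skewed Conditionally Centred Field).** For all large even $m$ there are a 3-regular graph on $m$ vertices, with closed neighbourhoods $\mathcal N_i$, and random variables $X_i\in[-1,1]$ such that
$$
\mathbb E[X_i\mid X_j,\ j\notin\mathcal N_i]=0\qquad\text{for all }i .
$$
For some $s_m\asymp m^{1/4}/\log m$, the second and third moments of $s_m^{-1}\sum_iX_i$ converge to positive constants, and its fourth moment is bounded.

The proof starts from a family of formal Gaussian–Poisson fields on an expander. Each is centred, has range one, and defines a probability law on any four vertices. The formulas need not define a probability law on the whole graph. We average them over a skewness parameter and a variance parameter. A complex shift of the skewness parameter reduces positivity of the average to a problem in three real variables. The resulting measure is nonnegative and conditionally centred up to exponentially small errors, which we then remove exactly.

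## 5 Variance Estimation and Test Size

Let $c_*=\max_{x>0}x^2\,\mathbb P(|Z|>x)\approx0.3314$, attained at $x_*\approx1.19$.

**Corollary 1 (Worst-Case Size).** Let $c\ge x_*$. Over all sequences of experiments satisfying Assumptions 1 and 2 with $D_n=o(n^{1/3})$,
$$
\max\ \limsup_{n\to\infty}\mathbb P(|W_n|>c)=c_*/c^2 .
$$
The maximum is attained with blocks of fixed size.

A nominal 5% test therefore has worst-case size about 8.6%, attained with blocks of three. A nominal 1% test has worst-case size about 5.0%. In these examples the $\zeta_i$ are uncorrelated, and Yang's correlation-based estimator $n^{-2}\sum_i\zeta_i^2$ is ratio-consistent for $\sigma_n^2$. Consistent variance estimation thus does not ensure a valid test.

The full neighbourhood estimator $\hat\sigma_n^2$ may be inconsistent for $\sigma_n^2$, but it tracks the realised scale.

**Corollary 2 (Random Normalisation).** Under the conditions of Theorem 1, suppose also that $\lim_{\epsilon\downarrow0}\limsup_n\mathbb P(V_n\le\epsilon)=0$. Then $(\hat\tau_n-\tau_n)/\hat\sigma_n\xrightarrow{d}\mathcal N(0,1)$.

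Under Assumption 1, pairs that are dependent but uncorrelated should therefore be kept in the variance estimator.

## 6 Conclusion

Under Assumptions 1 and 2, the environment affects the limit law only through a random scale when $D_n=o(n^{1/3})$. This conclusion fails at $n^{1/3}\log^2n$ even for binary outcomes. The critical exponent is thus $1/3$ under every moment condition from bounded fourth moments to bounded outcomes. We have not determined whether the logarithmic factor is needed for bounded outcomes, nor which limit laws are possible above the barrier.

## Appendix A. Notation Summary

| Symbol | Description |
|---|---|
| $\zeta_i$ | Centred unit-level estimator |
| $N_i$, $D_n$ | Neighbourhood of unit $i$, and maximum neighbourhood size |
| $W_n$, $V_n$ | Standardised estimator, and variance ratio $\hat\sigma_n^2/\sigma_n^2$ |
| $m$, $\mathcal N_i$ | Number of vertices and closed neighbourhoods in Proposition 2 |
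| $\lVert\mu\rVert$, $\mu^-$ | Total variation and negative part of a measure |
| $\mathrm i$ | Imaginary unit |

Other symbols in Appendix B are local to B.1, to B.2, or to B.3–B.5.

## Appendix B. Lemmas and Proofs

### B.1 Limit laws

Put $\xi_i=\nu_{ni}\zeta_i/\sigma_n$, so that $\|\xi_i\|_4\le Cn^{-1/2}$. For a polynomial $T$ in the $\xi_j$, let $T^{(i)}$ be obtained by setting $\xi_j=0$ for all $j\in N_i$. Let $\Delta_iT=T-T^{(i)}$, and define
$$
W=\sum_i\xi_i,\quad V=\sum_i\xi_i\Delta_iW,\quad A=-\tfrac12\sum_i\xi_i(\Delta_iW)^2,\quad B=\sum_i\xi_i\Delta_iV .
$$
Then $W=W_n$ and $V=V_n$.

**Lemma 1.** Let $F(w,v,a,b)$ be smooth and bounded, with bounded derivatives up to order three. With $F$ and its derivatives evaluated at $(W,V,A,B)$,
$$
\bigl|\mathbb E[WF-VF_w-AF_{ww}-BF_v]\bigr|\le C_FD_n^3/n .
$$

*Proof.* Let $F^{(i)}=F(W^{(i)},V^{(i)},A^{(i)},B^{(i)})$. Assumption 1 gives $\mathbb E[\xi_iF^{(i)}]=0$. Taylor's formula gives
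$$
F-F^{(i)}=F_w\Delta_iW-\tfrac12F_{ww}(\Delta_iW)^2+F_v\Delta_iV+R_i,
$$
$$
|R_i|\le C_F\bigl(|\Delta_iW|^3+|\Delta_iV|^{3/2}+|\Delta_iA|+|\Delta_iB|\bigr).
$$
Here we used $\min(|y|,y^2)\le|y|^{3/2}$ and $|xy|\le|x|^3+|y|^{3/2}$.

Each of $W,V,A,B$ is a sum, with bounded coefficients, of monomials whose indices form a connected set in the neighbourhood graph. At most $CD_n^d$ such monomials of degree $d\le3$ meet $N_i$. Hölder's inequality therefore gives $\|R_i\|_{4/3}\le C_F(D_n/\sqrt n)^3$. Multiply the expansion by $\xi_i$, sum over $i$, and take expectations. ∎

We use two classical results. Marcinkiewicz (1939) proved that if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two. Its use in limit theorems for dependent sums follows Janson (1988a). Widder (1944) proved that a nonnegative solution of $Q_t=Q_{xx}$ on $\mathbb R\times(t_0,\infty)$ is the convolution of the heat kernel at time $t-t_0$ with a nonnegative measure.

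**Lemma 2.** Let $a,b\in\mathbb R$, and let $P$ be a probability measure on $\mathbb R^2$ such that
$$
\int(wf-vf_w-af_{ww}-bf_v)\,dP=0\qquad\text{for all }f\in C_c^\infty(\mathbb R^2).
$$
Then $a=b=0$. Under $P$, $v\ge0$ almost surely, and $w$ given $v$ is $\mathcal N(0,v)$.

*Proof.* As a distribution, $P$ satisfies $wP+vP_w-aP_{ww}+bP_v=0$. Suppose $b\ne0$, and write
$$
P=\exp\Bigl\{\frac{(a+b)v^3}{3b^3}-\frac{vw}{b}\Bigr\}Q,\qquad x=w-\frac{(b+2a)v^2}{2b^2}.
$$
In the coordinates $(x,v)$, the nonzero nonnegative measure $Q$ satisfies $bQ_v=aQ_{xx}$.

If $a=0$, then $Q=q(dx)\,dv$. The mass of $P$ is then $\iint e^{-v^3/(6b^2)-vx/b}\,dv\,q(dx)=\infty$, a contradiction.

If $a\ne0$, then $Q$ solves the heat equation in the time $t=av/b$, and so is smooth. Widder's theorem applies for every $t_0$. It gives $Q>0$ and shows that $Q\,e^{x^2/(4(t-t_0))}$ is a mixture of exponentials in $x$. Hence $\partial_x^2\log Q\ge-1/(2(t-t_0))$. Letting $t_0\to-\infty$ shows that the density of $P$ is positive and log-convex in $w$ on the whole line. Such a density is not integrable.

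Thus $b=0$. Disintegrate $P$ with respect to $v$, using a countable dense family of test functions. For almost every $v$, the conditional characteristic function $\varphi$ of $w$ satisfies $\varphi'(s)=-(vs+\mathrm ias^2)\varphi(s)$. This holds as a distributional identity and hence, by continuity, classically. So $\varphi(s)=\exp(-vs^2/2-\mathrm ias^3/3)$. Marcinkiewicz's theorem gives $a=0$, and $|\varphi|\le1$ gives $v\ge0$. ∎

*Proof of Theorem 1.* Let $R=(1+A^2+B^2)^{1/6}$ and
$$
(\tilde W,\tilde V,\tilde A,\tilde B)=(W/R,\,V/R^2,\,A/R^3,\,B/R^3).
$$
Then $\mathbb E\tilde W^2\le1$ and $\tilde A^2+\tilde B^2\le1$. Apply Lemma 1 to $F=R^{-1}f(\tilde W,\tilde V)g(\tilde A,\tilde B)$. This gives
$$
\mathbb E\bigl[(\tilde Wf-\tilde Vf_w-\tilde Af_{ww}-\tilde Bf_v)\,g\bigr]\to0. \tag{B.1}
$$
The lemma applies if $f,g$ are smooth, $f$ vanishes for large $|w|$, and all the functions $(1+|v|)^j\partial_w^l\partial_v^jf$ are bounded. This is because all derivatives of $\log R$ in $(A,B)$ are bounded.

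We first prove tightness of $\tilde V$. Fix $r,K\ge1$. Choose $f_1\in C_c^\infty(\mathbb R)$ with $f_1(w)=w$ on $[-r,r]$ and $|f_1'|,|f_1''|\le1$. Choose a smooth $f_2$ with values in $[0,1]$, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Taking $g=1$ and $f=f_1(w)f_2(v/K)/v$ in (B.1) yields
$$
\mathbb E[f_1'(\tilde W)f_2(\tilde V/K)]\le C/K+o(1).
$$
Since $f_1'(w)\ge1-2\cdot\mathbf 1\{|w|>r\}$, we obtain $\limsup_n\mathbb P(|\tilde V|\ge2K)\le2/r^2+C/K$. This proves tightness.

Consider any subsequential limit of the four normalised variables. By (B.1), Lemma 2 applies to almost every conditional law of the first two given the last two. Thus $(\tilde A,\tilde B)\to0$ in probability, which implies $R\to1$ in probability. Lemma 2 also gives the asserted form of the limit. Finally, $\mathbb EU\le1$ follows from $\mathbb EW_n^2=1$ and Fatou's lemma. ∎

*Proof of Proposition 1.* Take integers $B=B_n\to\infty$ with $B\le\min(\bar D_n,n^{1/5})$. Mixing the law of $\min(U,B)$ with a point mass at $B$, of weight at most $1/B$, gives $U_n\in[0,B]$ with $\mathbb EU_n=1$ and $U_n\xrightarrow{d}U$. For the last assertion, keep $B$ fixed and take $U_n=U$.

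Given $U_n$, form $\lfloor n/B\rfloor$ independent centred Gaussian blocks of size $B$, with unit variances and common correlation $(U_n-1)/(B-1)$. Let the remaining variables be independent standard normal. Given $U_n$ and all other blocks, each $\zeta_i$ is standard normal, so Assumption 1 holds. Unconditional correlations vanish, so $n\sigma_n^2=1$. Each block sum is conditionally $\mathcal N(0,BU_n)$, which gives the limit. ∎

*Proof of Corollaries 1 and 2.* For $u\ge0$ we have $\mathbb P(\sqrt u|Z|>c)\le c_*u/c^2$, with equality at $u=0$ and at $u=c^2/x_*^2\ge1$. Theorem 1 gives the upper bound in Corollary 1. Proposition 1 attains it, with $U$ of mean one supported on these two points. In Corollary 2, every limit has $U>0$ almost surely, so the continuous mapping theorem applies to $W_n/\sqrt{V_n}$. ∎

### B.2 Removing exponentially small errors

Fix a graph on $m$ vertices. For a finite signed measure $\mu$ of bounded support in $\mathbb R^m$, let $\partial_i\mu$ be the marginal of $x_i\,\mu(dx)$ on the coordinates outside $\mathcal N_i$. A probability measure is conditionally centred, in the sense of Proposition 2, exactly when all $\partial_i\mu$ vanish.

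**Lemma 3.** Let $\mu$ be a signed measure on $[-1,1]^m$ with $\|\mu^-\|\le\epsilon$ and $\|\partial_i\mu\|\le\epsilon$ for all $i$. For each $K\ge1$ there is a nonnegative measure $\mu'$ on $[-K,K]^m$ with $\partial_i\mu'=0$ for all $i$ and
$$
\|\mu'-\mu\|\le2\epsilon(1+2/K)^m .
$$

*Proof.* Let $\tau=(\delta_K-\delta_{-K})/(2K)$, which has first moment one. Define $P_i\mu=\partial_i\mu\otimes\tau\otimes\delta_0$, with $\tau$ in coordinate $i$ and $\delta_0$ in the other coordinates of $\mathcal N_i$. Then $\partial_iP_i=\partial_i$, and $P_iP_j=0$ for adjacent vertices.

For an independent set $I$, the product of the $P_i$, $i\in I$, in any order, sends $\mu$ to $d_I\otimes\tau^{\otimes I}\otimes\delta_0$. Here $d_I$ is the marginal of $(\prod_{i\in I}x_i)\mu$ on $O_I=(\bigcup_{i\in I}\mathcal N_i)^c$. The $P_i$ therefore commute, and
$$
\mu''=\prod_i(1-P_i)\mu=\mu+\sum_{I\ne\emptyset}(-1)^{|I|}\,d_I\otimes\tau^{\otimes I}\otimes\delta_0
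$$
satisfies $\partial_i\mu''=0$ for every $i$. Sums over $I$ run over independent sets. For $i\in I$ we have $\|d_I\|\le\|\partial_i\mu\|\le\epsilon$. Thus $\|\mu''-\mu\|\le\epsilon(1+1/K)^m$.

With the convention $|d_\emptyset|=\mu^-$, put
$$
\Lambda=\sum_I\int|d_I|(dx)\ \bigotimes_{j\in O_I}\bigl(\delta_{x_j}+K^{-1}\delta_{-Kx_j}\bigr)\otimes|\tau|^{\otimes I}\otimes\delta_0 .
$$
This measure dominates the negative part of $\mu''$. It is a mixture of products whose factors have first moment zero, so $\partial_i\Lambda=0$. Its mass is at most
$$
\epsilon\sum_IK^{-|I|}(1+1/K)^{m-|I|}\le\epsilon(1+2/K)^m.
$$
Take $\mu'=\mu''+\Lambda$. ∎

### B.3 Construction of a signed measure

**Constants.** Fix $\epsilon_0=10^{-3}$, $\kappa=10^{-12}$ and $M_1=100/\kappa^2$. Choose positive constants $\eta,\delta,\beta_*,r_0,k$ in that order, each sufficiently small given the earlier ones. Then choose $A_0\ge1$ sufficiently large. Finally let $m\to\infty$, and put $N=km$.

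The letter $C$ denotes absolute constants, while $O(\cdot)$ may depend on all the fixed constants. A quantity is *negligible* if it is $O(e^{-cm})$ for some $c>0$.

**Local fields.** For all large even $m$ there is a 3-regular graph whose second largest adjacency eigenvalue is at most $2.9$ (Friedman, 2008). Let $L$ be twenty times its Laplacian. Then $L\mathbf 1=0$, $L_{ii}=60$, and $L\succeq2I$ on $\mathbf 1^\perp$. Put
$$
F(x)=24(\cosh x-1-x^2/2)=x^4+F_6(x),
$$
where $F_6$ vanishes to order six at zero. For complex $|a|,|v|\le1$ and $x\in\mathbb C^m$, define
$$
G_{a,v}(x)=\exp\Bigl\{\tfrac12x^\top Lx+k\sum_i\bigl[\tfrac12vx_i^2+F(a+x_i)-F(a)-F'(a)x_i\bigr]\Bigr\}.
$$
The bracket equals $\frac12(v-24)x_i^2+24\{\cosh(a+x_i)-\cosh a-x_i\sinh a\}$. This gives three facts.

- **(G1)** If $x$ vanishes on $\mathcal N_i$ and $\tilde x$ vanishes off $\{i\}$, then $G_{a,v}(x+\tilde x)=G_{a,v}(x)G_{a,v}(\tilde x)$.
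- **(G2)** Restricted to one coordinate, $G_{a,v}$ is the Laplace transform of a complex measure $\pi_{a,v}$ on $\mathbb R$ with mass one, first moment zero, and $\int e^{|y|}\,d|\pi_{a,v}|\le C$. Indeed, $\pi_{a,v}$ is the convolution of a complex Gaussian density and a compound Poisson measure with jumps $\pm1$. All parameters are bounded, and the Gaussian variance has real part at least one.
- **(G3)** For real $a,v$, the restriction to any four coordinates is the moment generating function of a probability law. These laws have uniformly bounded exponential moments of each order. This holds because $x^\top Lx\ge2(1-4/m)\|x\|^2$ for real $x$ supported on four vertices.

**Bounded observations.** Let $q=\lceil10\log m\rceil$ and $c_q=4^q/\binom{2q}{q}\le2q$. Define $h$ by $h(0)=0$ and
$$
h'(y)=1-c_q\sin^{2q}\bigl(y/(2q)\bigr).
$$
The derivative has mean zero over its period $2\pi q$. Hence $|h|\le2\pi q$ and $h(y)=\sum_{0<|j|\le q}h_je^{\mathrm ijy/q}$ with $|h_j|\le q$. For large $m$, Stirling's formula gives
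$$
|h(y)-y|\le\frac{2q\,|y|^{2q+1}}{(2q+1)(2q)^{2q}}\le\frac{2q\,(2q)!}{(2q)^{2q}}e^{|y|}\le m^{-19}e^{|y|}. \tag{B.2}
$$
By (G2), the analytic function $\varepsilon(a,v)=\int h\,d\pi_{a,v}$ satisfies $|\varepsilon|\le Cm^{-19}$. We cancel this bias with signs $e\in\{-1,1\}^m$, weighted by
$$
Q_{a,v}(e)=\prod_i\frac{1-m^5e_i\,\varepsilon(a,v)}2=2^{-m}\{1+O(m^{-13})\}.
$$
On the space of pairs $(Y,e)\in\mathbb R^m\times\{-1,1\}^m$, put $U_i=h(Y_i)+m^{-5}e_i$. Then $|U_i|\le7q$.

**Averaging.** Let $\beta_l=2^lA_0N^{-1/2}$, for those integers $l\ge0$ with $\beta_l\le\beta_*$. We call these numbers *levels*. For a level $\beta$, put
$$
v=\beta+\vartheta-7a^2,\qquad \rho(a,\vartheta)=\exp\bigl\{N^{1/4}a-N[(\tfrac14+\kappa)a^4+\vartheta^2/12]\bigr\}. \tag{B.3}
$$
Write a purely imaginary vector as $x=\mathrm is\mathbf 1+x^\perp$, where the entries of $x^\perp$ sum to zero. For an analytic function $g(a,v)$ bounded by $C$, define
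$$
T_b[g](x,e)=\sum_l8^{-l}\int_{-\delta}^{\delta}\rho(a,\vartheta)\,G_{a,v}(x)\,Q_{a,v}(e)\,g(a,v)\,d\vartheta,\qquad a=b-\mathrm is,\quad\beta=\beta_l .
$$
This is analytic in $b$. Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-\delta,\delta]$ and supported in $[-2\delta,2\delta]$. We define $\mu$ by its Fourier transform,
$$
\int e^{x^\top Y}\mu(dY,\{e\})=\chi(s)\int_{-\delta}^{\delta}T_b[1](x,e)\,db. \tag{B.4}
$$
The next calculations show that this defines a finite signed measure.

**Separating the sum.** Let $\phi_d(y)=(2\pi d)^{-(m-1)/2}e^{-\|y\|^2/(2d)}$ for $y\in\mathbf 1^\perp$ and $\operatorname{Re}d>0$. With $\lambda=\mathrm is$ and $a=b-\lambda$, substitution gives
$$
\rho(a,\vartheta)G_{a,v}(x)=H_b(x^\perp)\int_{\mathbf 1^\perp}e^{y^\top x^\perp}\mathcal K(y)\,dy,\qquad \mathcal K(y)=e^{N^{1/4}a+N\Phi}\phi_{1+kv}(y), \tag{B.5}
$$
where
$$
H_b(x^\perp)=\exp\Bigl\{\tfrac12(x^\perp)^\top\bigl(L-(1+24k)I\bigr)x^\perp+24k\sum_i[\cosh(b+x_i^\perp)-\cosh b]\Bigr\},
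$$
$$
\Phi=-(\tfrac14+\kappa)a^4-\vartheta^2/12+v\lambda^2/2+F(b)-F(a)-\lambda F'(a).
$$
For real $b$, $H_b$ is the transform of a probability law on $\mathbf 1^\perp$. It is the law of a Gaussian vector plus the projection of an independent vector of Poisson differences. For bounded $b$ with $|\operatorname{Im}b|\le1/m$, it is the transform of a complex measure of total variation at most $C$.

The choice (B.3) is made so that expansion gives the identity
$$
\Phi=-\frac{b^4}4+b^3\lambda+\Bigl(b^2+\frac\beta2\Bigr)\lambda^2-\kappa a^4-\frac{(\vartheta-3\lambda^2)^2}{12}+E_0, \tag{B.6}
$$
where $E_0=F_6(b)-F_6(a)-\lambda F_6'(a)$. We use the same formulas to define $\mathcal K$ for complex $\lambda$.

**Lemma 4.** Let $|\operatorname{Re}b|\le\delta$, $|\operatorname{Im}b|\le1/m$ and $\vartheta\in[-\delta,\delta]$. For $\lambda=r+\mathrm is$ with $|r|\le\delta$ and $|s|\le4\delta$,
$$
\int|\mathcal K|\,dy\le C\exp\bigl\{N^{1/4}+N[Cr^2-\tfrac\kappa2(|b|^4+s^4)]\bigr\}. \tag{B.7}
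$$
If $\chi_1\in C^2$ is supported in $\{s_*\le|s|\le3\delta\}$, where $s_*\ge0$, then $\chi_1(s)T_b[g]$ is the transform of a complex measure of total variation at most
$$
Cm^2\|\chi_1\|_{C^2}\exp\bigl\{N^{1/4}-\tfrac\kappa2N(|b|^4+s_*^4)\bigr\}. \tag{B.8}
$$

*Proof.* For $d=1+kv$,
$$
\int|\phi_d|\,dy=(|d|/\operatorname{Re}d)^{(m-1)/2}\le\exp\{Nk(\operatorname{Im}v)^2\}.
$$
It therefore suffices to bound $\Theta=\operatorname{Re}\Phi+k(\operatorname{Im}v)^2$. The imaginary part of $b$ changes $N\Theta$ by at most $C$, so take $b$ real. Then $\operatorname{Im}v=14(b-r)s$. At $r=0$, (B.6) gives
$$
\Theta\le-\tfrac14b^4-b^2s^2-\kappa(b^4-6b^2s^2+s^4)+C(\delta^2+k)(b^4+s^4)\le-\tfrac34\kappa(b^4+s^4).
$$
Also $|\partial_r\Theta|\le C(|b|^3+|s|^3+|r|)$. Integration in $r$ and Young's inequality give (B.7).

By (B.5), $\chi_1T_b[g]$ is the transform of the following measure. Give $(S,y,e)$ the complex density
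$$
\frac1{2\pi}\sum_l8^{-l}\iint\chi_1(s)e^{-\mathrm isS}\,\mathcal K(y)\,Q_{a,v}(e)\,g(a,v)\,d\vartheta\,ds. \tag{B.9}
$$
Map $(S,y)$ to $S\mathbf 1/m+y$, and convolve with the measure whose transform is $H_b$.

Integrate (B.9) by parts twice in $s$. Bound the derivatives of the analytic factors using (B.7) and Cauchy's estimate on discs of radius $1/m$. The modulus of (B.9), integrated over $(y,e)$, is then at most (B.8) divided by $1+S^2$. Integrate over $S$. ∎

Thus $\mu$ is finite, and it is real by the symmetry $s\mapsto-s$.

**Lemma 5.** Uniformly in $i$, the marginal of $U_i\,\mu$ on $(Y_j,e_j)_{j\notin\mathcal N_i}$ has negligible total variation.

*Proof.* Put $g_j(a,v)=\int e^{\mathrm ijy/q}\,d\pi_{a,v}$ and $s_j=j/(qm)$, so that $\varepsilon=\sum_jh_jg_j$. We have
$$
\sum_{e_i}m^{-5}e_iQ_{a,v}(e)=-\varepsilon\sum_{e_i}Q_{a,v}(e).
$$
By (G1), the transform of the marginal is obtained by summing the following expression over the signs in $\mathcal N_i$, at vectors $x$ vanishing on $\mathcal N_i$:
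$$
\sum_jh_j\Bigl\{\chi(s+s_j)\int_{-\delta}^{\delta}T_{b-\mathrm is_j}[g_j]\,db-\chi(s)\int_{-\delta}^{\delta}T_b[g_j]\,db\Bigr\}.
$$
By Cauchy's theorem, the two integrals differ by integrals along vertical segments of length at most $1/m$ at $\operatorname{Re}b=\pm\delta$. Also $\chi(s+s_j)-\chi(s)$ vanishes for $|s|\le\delta/2$. By (B.8), each resulting term is the transform of a measure of negligible total variation. Since $\sum_j|h_j|\le2q^2$, so is their sum. ∎

### B.4 Positivity

**Lemma 6.** The negative part of $\mu$ has negligible mass.

*Proof.* Let $p(b,S,y,e)$ be (B.9) with $\chi_1=\chi$, $g=1$ and real $|b|\le\delta$. The measure $\mu$ is the image of the signed density $p$ under a Markov kernel. It therefore suffices to bound $\int p^-$. Put
$$
t=\frac{\|y\|^2-(m-1)}{2m}.
$$

*Step 1: the outer regions.* The integral of $|p|$ over $(b,y,e)$ is $O(m^2e^{N^{1/4}}/(1+S^2))$. Consequently a region has negligible $|p|$-mass if its sections at fixed $S$ have uniformly negligible mass. We check this for three regions.

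For $|b|>r_0$, use (B.7) with $r=0$.

For $|t|>r_0$, note that $|\phi_{1+kv}|$ is a multiple of $\phi_{d'}$ for a real $d'$ with $|d'-1|\le Ck$. Since $k$ is small relative to $r_0$, the chi-squared Chernoff bound and (B.7) suffice.

For $|S|>r_0N$, the part $|s|\ge\delta$ of (B.9) is negligible. Move the remaining segment to $\operatorname{Re}\lambda=r_1\operatorname{sign}S$, where $0<r_1\le\delta$ is a constant with $Cr_1^2\le\min(r_1r_0/2,\kappa\delta^4/4)$. By (B.7), the factor $e^{-\lambda S}$ makes the new vertical segment negligible. The two horizontal segments are negligible as well.

*Step 2: the phase in the central region.* Assume now that $|b|,|t|,|S|/N\le r_0$. We have
$$
\phi_{1+kv}(y)=\phi_1(y)e^{N[tv+\ell(v)]},
$$
where $\ell(0)=\ell'(0)=0$ and $|\ell''|\le Ck$ for $|v|\le1$. Put
$$
u=\vartheta-3\lambda^2-6t,\qquad w=\frac{S+N^{1/4}}N-b^3-14tb,\qquad \Gamma=\beta+2b^2-8t .
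$$
By (B.6),
$$
e^{-\lambda S}\mathcal K=\phi_1(y)\exp\{N^{1/4}b+N(3t^2-7tb^2-b^4/4)\}\,e^{N\Psi}, \tag{B.10}
$$
$$
\Psi(\lambda,u)=t\beta-w\lambda+\tfrac12\Gamma\lambda^2-\kappa(b-\lambda)^4-\tfrac1{12}u^2+E,\qquad E=E_0+\ell(v).
$$
The factor preceding $e^{N\Psi}$ is positive and does not depend on the level. Define
$$
R^2=\max(b^2,|t|,|w|^{2/3}),\qquad \varrho^2=\max(\beta,R^2),\qquad \Xi=\varrho^2+|\lambda|^2+|u| .
$$
The choice of $r_0$ ensures $2M_1R^2\le\beta_*$.

The function $E$ is analytic for $|\lambda|\le3\delta$, $|u|\le2\delta$, and real for real arguments. In these coordinates $|v|\le C\Xi$, $|v_\lambda|\le C\Xi^{1/2}$, $v_{\lambda\lambda}=-8$ and $v_u=1$. Hence
$$
|\partial_\lambda^i\partial_u^jE|\le C(k+\delta^2)\,\Xi^{2-i/2-j}\le\eta\,\Xi^{2-i/2-j}\qquad(i+j\le2). \tag{B.11}
$$
For real $|\lambda_0|\le2\varrho/\epsilon_0$, $|s|\le2\delta$ and $|u|\le2\delta$, it follows that
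$$
\operatorname{Re}\Psi(\lambda_0+\mathrm is,u)\le C\varrho^4-\kappa s^4/2-u^2/24 .
$$
We may therefore restrict the integral to $|s|\le\delta$, $|u|\le\delta^2$, and then move $\lambda$ to $\operatorname{Re}\lambda=\lambda_0$ at fixed $u$. Since $\beta_*$ is small relative to $\delta^2$, these operations change the integral of $e^{N\Psi}2^mQ$ by $O(e^{-\kappa\delta^4N/4})$. This error stays negligible after multiplication by $2^{-m}$ and the prefactor in (B.10), and integration over the central region.

It remains to prove that $\sum_l8^{-l}\operatorname{Re}J_{\beta_l}\ge0$, where
$$
J_\beta=\int_{-\delta}^{\delta}\int_{-\delta^2}^{\delta^2}e^{N\Psi(\lambda_0+\mathrm is,u)}\,2^mQ_{a,v}(e)\,du\,ds
$$
and $\lambda_0$ may be chosen separately for each level. Call a level *good* if $\Gamma\ge\epsilon_0\varrho^2$, and *bad* otherwise.

*Step 3: good levels contribute positively.* Consider the real rectangle $|\lambda|\le2\varrho/\epsilon_0$, $|u|\le\varrho^2$. Since $|w|\le\varrho^3$, (B.11) shows that $\Psi_\lambda$ has the sign of $\lambda$ on the two $\lambda$-faces. Likewise $\Psi_u$ has the sign of $-u$ on the two $u$-faces. The Poincaré–Miranda theorem gives a real critical point $(\lambda_0,u_0)$.

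At any such critical point, expand the polynomial part exactly and bound the second-order remainder of $E$ by (B.11). Throughout the integration range,
$$
\operatorname{Re}\Psi(\lambda_0+\mathrm is,u)-\Psi(\lambda_0,u_0)\le-\tfrac14\epsilon_0\varrho^2s^2-\tfrac12\kappa s^4-\tfrac1{24}(u-u_0)^2. \tag{B.12}
$$
Substitute $s=s'/(\varrho\sqrt N)$ and $u=u_0+u'/\sqrt N$. The quadratic part of the exponent is
$$
-\alpha_1s'^2/2+\mathrm i\alpha_2s'u'-\alpha_3u'^2/2,
$$
with real coefficients $\epsilon_0/2\le\alpha_1\le12$, $|\alpha_2|\le1$ and $1/7\le\alpha_3\le1/5$. Its exponential has integral $2\pi(\alpha_1\alpha_3+\alpha_2^2)^{-1/2}>3$ over $\mathbb R^2$.

On the polydisc of radii $(\varrho,\varrho^2)$ about the critical point, $|\Psi|\le C\varrho^4$. Also $N\varrho^4\ge A_0^2$. Cauchy's estimate shows that the higher-order part of the exponent tends to zero as $A_0\to\infty$, uniformly over the parameters and on bounded sets of $(s',u')$. The rescaled integration range contains $[-A_0,A_0]^2$, and (B.12) supplies a uniform Gaussian envelope. Thus, for large $A_0$ and $m$,
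$$
\operatorname{Re}J_\beta\ge(N\varrho)^{-1}e^{N\Psi(\lambda_0,u_0)}>0. \tag{B.13}
$$

*Step 4: a good level with a large contribution.* Suppose a bad level $\beta$ exists. Then $\beta<\epsilon_0\varrho^2+8R^2$, so
$$
\beta\le\varrho^2\le9R^2,\qquad \Gamma<9\epsilon_0R^2,\qquad \mathcal H:=NR^4\ge A_0^2/81. \tag{B.14}
$$
For either $M\in\{16,M_1\}$ there is therefore a level $\beta_{l'}\in[MR^2,2MR^2]$. It satisfies $\Gamma\ge\beta_{l'}/2$ and $\varrho^2=\beta_{l'}$, so it is good.

For this level the sign argument of Step 3 already works on $|\lambda|\le R$, because $\Gamma R\ge8R^3$ and $\eta$ is small relative to $M_1^{-2}$. So take $|\lambda_0|\le R$. Concavity in $u$ gives
$$
\Psi(\lambda_0,u_0)\ge\Psi(\lambda_0,0)\ge t\beta_{l'}-\frac{w^2}{2\Gamma}-16\kappa R^4-9\eta M^2R^4\ge t\beta_{l'}-\frac{R^4}8 .
$$
Since $8^{-l'}=(A_0/(\beta_{l'}\sqrt N))^3$, (B.13) yields
$$
N^{3/4}8^{-l'}\operatorname{Re}J_{\beta_{l'}}\ge(2M)^{-7/2}\mathcal H^{-7/4}\exp(Nt\beta_{l'}-\mathcal H/8). \tag{B.15}
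$$

*Step 5: domination of the bad levels.* First suppose $t\ge\kappa R^2$. For each bad level take $\lambda_0=0$. Using $\Gamma\ge-8R^2$ and $5R^2s^2-\kappa s^4/4\le25R^4/\kappa$, we obtain
$$
\operatorname{Re}\Psi\le30R^4/\kappa-\kappa s^4/2-u^2/24 .
$$
Hence $N^{3/4}|J_\beta|\le Ce^{30\mathcal H/\kappa}$. With $M=M_1$, the exponent in (B.15) is at least $99\mathcal H/\kappa$.

Now suppose $t<\kappa R^2$. Then (B.14) implies $|t|\le2\epsilon_0R^2$ and $b^2\le9\epsilon_0R^2$, so $|w|=R^3$. Also $\Gamma\ge-8\kappa R^2$. For each bad level take $\lambda_0=R\operatorname{sign}w$. Then
$$
\begin{aligned}
\operatorname{Re}\Psi&\le-(1-23\epsilon_0)R^4+28\kappa R^2s^2-\kappa s^4-u^2/12+|E|\\
&\le-R^4/2-\kappa s^4/2-u^2/24 .
\end{aligned}
$$
Hence $N^{3/4}|J_\beta|\le Ce^{-\mathcal H/2}$. With $M=16$, the exponent in (B.15) is at least $-(64\epsilon_0+1/8)\mathcal H\ge-\mathcal H/5$.

In both cases, $\sum_l8^{-l}\le2$ and $\mathcal H\ge A_0^2/81$. For large $A_0$, the level $\beta_{l'}$ thus outweighs all bad levels together. The other good levels contribute positively by (B.13). ∎

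### B.5 Moments and completion of the proof

**Lemma 7.** The total mass $Z_m$ of $\mu$ is of exact order $N^{-3/4}$. Under $\mu/Z_m$, the second and third moments of $N^{-1/4}\sum_iU_i$ converge to positive constants, and the fourth moment is bounded.

*Proof.* By (B.4), $Z_m=\sum_l8^{-l}\iint_{[-\delta,\delta]^2}\rho\,da\,d\vartheta\asymp N^{-3/4}$. Let $\langle\cdot\rangle$ denote averaging over $l$ and real $(a,\vartheta)$ with these positive weights, normalised by $Z_m$.

For $d\le4$, the product $U_{i_1}\cdots U_{i_d}$ is a trigonometric polynomial in at most four coordinates of $Y$. Its integral involves (B.4) only at $|s|\le4/m$, where $\chi=1$, and at points where $|G_{a,v}|\le C$. Move the segment $a\in[-\delta,\delta]-\mathrm is$ to the real axis. The error is negligible, because $\rho$ is negligible at its ends.

For real parameters, (G3) and $Q_{a,v}$ define a probability law. By (B.2), replacing each $U_i$ by $Y_i$ changes the expectation of the product by $O(m^{-5})$. Summing over the $m^d$ index tuples gives
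$$
Z_m^{-1}\int\Bigl(\sum_iU_i\Bigr)^d\,d\mu=\bigl\langle\partial_\lambda^dG_{a,v}(\lambda\mathbf 1)\big|_{\lambda=0}\bigr\rangle+O(m^{-1}).
$$
The first four derivatives of $\log G_{a,v}(\lambda\mathbf 1)$ at zero are
$$
0,\qquad c_2=N\{\beta_l+\vartheta+5a^2+O(a^4)\},\qquad c_3=24N\sinh a,\qquad c_4=24N\cosh a .
$$
The three required moments of $\sum_iU_i$ are therefore $\langle c_2\rangle$, $\langle c_3\rangle$ and $\langle c_4+3c_2^2\rangle$, up to $O(m^{-1})$.

Under $\langle\cdot\rangle$, $N^{1/4}a$ converges with all moments to a variable $\alpha$ whose density is proportional to $\exp\{\alpha-(1/4+\kappa)\alpha^4\}$. Comparing the density at $\alpha$ and $-\alpha$ shows that $\mathbb E\alpha>0$. Moreover $\langle\vartheta\rangle=0$, $\langle\vartheta^2\rangle=O(1/N)$, $\langle2^l\rangle\to7/6$ and $\langle4^l\rangle=O(1)$. Hence
$$
N^{-1/2}\langle c_2\rangle\to\tfrac76A_0+5\,\mathbb E\alpha^2,\qquad N^{-3/4}\langle c_3\rangle\to24\,\mathbb E\alpha,\qquad \langle c_4+3c_2^2\rangle=O(N).
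$$
∎

*Proof of Proposition 2.* Push $\mu/Z_m$ forward by $(U_i/(7q))_{i\le m}$. By Lemmas 5–7, the image satisfies the hypotheses of Lemma 3 with $\epsilon=e^{-cm}$, for some $c\in(0,1)$ and all large $m$. Taking $K=8/c$ gives a nonnegative measure on $[-K,K]^m$, annihilated by every $\partial_i$, at negligible total variation distance.

Normalise this measure and divide its coordinates by $K$. This defines the law of $(X_i)$. The coordinates are bounded, so the correction changes the first four moments of their sum negligibly. Lemma 7 gives the result with $s_m=N^{1/4}/(7qK)$. ∎

*Proof of Theorem 2.* Put $B=\lfloor\frac14n^{1/3}\log^2n\rfloor$ and $m=2\lfloor n/(2B)\rfloor$. Take $(X_j)$ from Proposition 2, and place $B$ units at each vertex. Given $X$, draw independent signs $\zeta_i$, with mean $X_j$ for the units at vertex $j$. The remaining units receive independent fair signs and singleton neighbourhoods.

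For a unit at vertex $j$, let $N_i$ consist of all units at vertices in $\mathcal N_j$. These sets are symmetric and have size $4B$. Conditional centring of $X$ gives $\mathbb E[\zeta_i\mid\zeta_{i'},\,i'\notin N_i]=0$. A sign with conditional mean zero is fair and independent of the conditioning variables. Thus (2.1) satisfies Assumption 1.

By conditional independence,
$$
\Bigl\|\sum_i\zeta_i-B\sum_jX_j\Bigr\|_4\le C\sqrt n,\qquad\text{whereas}\qquad Bs_m\asymp\frac{B^{3/4}n^{1/4}}{\log n}\asymp\sqrt{n\log n}.
$$
Proposition 2 now gives assertions 2 and 3, and Assumption 2. The fourth-moment bound makes $W_n^3$ uniformly integrable, so every limit law has third moment $\gamma>0$.

Finally, mix the law of $\zeta$, with a weight in $(0,n^{-10})$, with the following law: one uniformly chosen pair of distinct neighbouring units shares a fair sign, and all other signs are independent and fair. The mixture retains conditional centring and all the asymptotics above. For all but finitely many weights, every neighbouring pair is correlated. For such a weight, $N_i$ is exactly the set of units pairwise dependent on $i$, as in Yang's Definition 3. ∎
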